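# Existence and Commitment Theorems for Evidence Games with Arbitrary Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who acts on hard evidence gains nothing from committing to her response in advance. Hart, Kremer and Perry (2017) proved this for one agent, and Ben-Porath, Dekel and Lipman (2019) for several, in both cases with finitely many types. We prove both theorems, including existence of the relevant equilibrium, for arbitrary standard Borel type spaces. The only topological requirement is that each type's set of messages be closed, and compact if the type prefers low rewards. Without this requirement an equilibrium need not exist, but for bounded values the commitment payoff is still approached by approximate equilibria. The proofs adapt the duality method that Frank and Niles-Weed (2023) developed for adversarial classification.

## 1 Introduction

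A firm chooses which test results to publish, and the market then prices the firm. The firm can withhold results but cannot forge them. Such situations are called *evidence games*. Their central theorem says that commitment has no value: the best outcome the principal could secure by announcing a binding reward rule also arises in an equilibrium where she simply reacts to what she sees.

The general forms of this theorem assume finitely many types. Yet the usual models of disclosure, from Dye (1985) onward, have real-valued signals, and newer ones have entire datasets as types. Particular infinite models have been solved by constructions tailored to them (Jiang, 2019; Gao, 2022). To our knowledge, it has remained open whether the theorem holds for general type spaces, and even whether the equilibrium it refers to exists.

Passing to the limit from finite games cannot work in general, since Proposition 5 below exhibits an evidence game with no equilibrium. One difficulty is that Bayes' rule determines rewards only almost everywhere, while the agent maximizes over every message he can send. Another is that the pools of types receiving a common reward may all have probability zero, so they cannot be removed one at a time.

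Frank and Niles-Weed (2023) met the first difficulty in adversarial classification. They wrote the integral of a supremum as a supremum over perturbed distributions, and obtained optimal perturbations by duality. Complementary slackness then showed that these perturbations move each point to an extremum of a single, everywhere defined version of the posterior. In the language of games, that is an equilibrium.

Their game is zero-sum, and an evidence game is not. However, near an optimal reward rule each type is either aligned with the principal or opposed to her. We freeze the aligned types, let the opposed types act as an adversary, and weight every type by its marginal loss. Optimality of the rule then says that no classifier can robustly distinguish overpaid types from underpaid ones. Duality produces an attack that makes these two populations identical, and this attack is the equilibrium strategy.

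## 2 Related Works

Glazer and Rubinstein (2006) showed that optimal persuasion rules for a binary decision are credible, and Sher (2011) extended this to ordered actions under a concavity condition. Hart, Kremer and Perry (2017) proved that truth-leaning equilibria and optimal mechanisms have the same unique outcome. Ben-Porath, Dekel and Lipman (2019) allowed several agents, whose types may prefer either direction. Rappoport (2017) described the equilibrium outcome explicitly. These results concern finite games. Hancart (2025) gives an abstract sufficient condition for commitment to be worthless, which applies to agents with finitely many strategies when the principal's value is continuous. Gieczewski and Titova (2026) derive their commitment result under the hypotheses of Hart, Kremer and Perry.

The closest results for infinite games are those of Jiang (2019) and Gao (2022). With finitely many states, Jiang characterizes the equilibrium value function and constructs equilibria for a class of large evidence spaces. He also notes that the maximizing sets used in the finite construction may not exist. Gao proves existence and optimality of a truth-leaning equilibrium in a particular model of continuous datasets.

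Several of our tools are borrowed. Lemma 9 is a variant of the theorems of Strassen (1965) and Artstein (1983). Building a minimizer from nested optimal sets is familiar from Huber and Strassen (1973), from isotonic regression (Jordan, Mühlemann and Ziegel, 2022), and from Li and Telgarsky (2023). The reduction of several agents to one-agent quadratic games is due to Ben-Porath, Dekel and Lipman.

## 3 Background and Notation

### 3.1 Evidence Games

The type space $T$ is a Borel subset of a Polish space, with prior $p$. Messages lie in a Polish space $M$. Type $t$ can send any message in a nonempty set $L(t)\subset M$, and the graph of $L$ is Borel. A Borel function $\theta:T\to\{\pm1\}$ divides the types into $T^+$, who want a high reward, and $T^-$, who want a low one.

A *scheme* is a Borel function $\rho:M\to\overline{\mathbb R}$. Infinite values serve only to deter messages that are not sent. The *outcome* of $\rho$ is

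$$
\pi_\rho(t)=\sup_{L(t)}\rho\quad(t\in T^+),\qquad \pi_\rho(t)=\inf_{L(t)}\rho\quad(t\in T^-).
$$

We invoke the next two assumptions explicitly when they are needed.

**Assumption 1 (Closed evidence).** Every $L(t)$ is closed, and $L(t)$ is compact for $t\in T^-$.

**Assumption 2 (Normal evidence).** $T$ is a Borel subset of $M$, $t\in L(t)$ for all $t$, and $s\in L(t)\cap T$ implies $L(s)\subset L(t)$.

Under Assumption 2, the message $t$ is the whole truth of type $t$. The model of Hart, Kremer and Perry has $M=T$ finite and $T^-=\emptyset$. When $T^-=\emptyset$, both assumptions hold for any preorder on a countable set, for disclosure of any subset of finitely many real signals, and for disclosure of any submeasure of a measure-valued dataset.

In the formulation of Ben-Porath, Dekel and Lipman, type $t$ has a set $\mathcal E(t)\subset E$ of evidence with a maximal element $\bar e(t)$, and also makes a claim about his type. To cover this case, give $T$ a compact metrizable topology with the same Borel sets. Then put $M=T\times E$ and $L(t)=T\times\mathcal E(t)$, and identify $t$ with $(t,\bar e(t))$, where $\bar e$ is Borel.

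### 3.2 Losses and Mechanisms

The principal's loss $\ell(t,x)\ge0$ is Borel in $t$ and continuously differentiable in $x\in\mathbb R$. Put $g=-\partial_x\ell$. Call a probability measure $q$ on $T$ *admissible* if $\int\sup_{|x|\le n}|g(t,x)|\,dq<\infty$ for all $n$.

Throughout, $p$ is admissible, $\int\ell(t,0)\,dp<\infty$, and the loss is *single-peaked*. This means that every admissible $q$ has a peak $v(q)\in\mathbb R$ such that $\int g(t,x)\,dq$ is positive for $x<v(q)$ and negative for $x>v(q)$. For finite $T$ this is the hypothesis of Hart, Kremer and Perry, with continuity of the derivative added. It gives

$$
\int g(t,x)\,dq\le0\ \Longrightarrow\ \int g(t,x')\,dq<0\qquad(x<x').\tag{1}
$$

The *value* of type $t$ is $v(t)=v(\delta_t)$. It is Borel because $\{v>x\}=\{g(\cdot,x)>0\}$. We normalize $\ell(t,v(t))=0$ and define $\ell(t,\pm\infty)$ by limits. The basic example is the quadratic loss $\frac12(x-v(t))^2$ with $v\in L^2(p)$.

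The *risk* of $F:T\to\overline{\mathbb R}$ is $R(F)=\int\ell(t,F(t))\,dp$. A scheme is *optimal* if $R(\pi_\rho)$ equals $R^*=\inf_{\rho'}R(\pi_{\rho'})$.

Write $a\succeq b$ in each of the following cases:

- $a,b\in T^+$ and $L(b)\subset L(a)$;
- $a,b\in T^-$ and $L(a)\subset L(b)$;
- $a\in T^+$, $b\in T^-$ and $L(a)\cap L(b)\ne\emptyset$.

A measurable $F$ is *incentive compatible* (IC) if $a\succeq b$ implies $F(a)\ge F(b)$ for all $a,b$ in some Borel set of full measure. Every $\pi_\rho$ is IC. So is the outcome of a mechanism that accepts arbitrary cheap talk along with the message.

### 3.3 Equilibria

A *strategy* is a Borel kernel $\sigma$ from $T$ to $M$ with $\sigma(L(t)\mid t)=1$ for almost every $t$. Let $P$ be the joint law of $(t,m)$, let $\nu$ be the law of $m$, and let $q_m$ be the posterior. The posterior is admissible for $\nu$-almost every $m$. The pair $(\sigma,\rho)$ is an *equilibrium* if

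- **(E1)** $\rho(m)=\pi_\rho(t)$ for $P$-almost every $(t,m)$;
- **(E2)** $\rho(m)=v(q_m)$ for $\nu$-almost every $m$.

Condition (E1) tests deviations to all available messages, including those that are never sent.

Under Assumption 2, call an equilibrium *candid* if almost every type with $\theta(\pi_\rho-v)<0$ tells the whole truth. These are the types that fare worse than they would under full information. When $T^-=\emptyset$, an equilibrium is *truth-leaning* if

- **(A0)** almost every type with $\rho(t)=\pi_\rho(t)$ sends $t$;
- **(P0)** $\rho=v$ holds $p$-almost everywhere on each $\nu$-null subset of $T$.

For a finite game with a fully supported prior, these are the conditions of Hart, Kremer and Perry.

### 3.4 Measurability

Let $K$ be a correspondence with Borel graph and nonempty values, and let $f$ be Borel. Then $t\mapsto\sup_{K(t)}f$ is universally measurable. If $f$ is bounded, then for every $\delta>0$ some universally measurable selection of $K$ comes within $\delta$ of this supremum (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Universally measurable maps are Borel outside a null set, which we discard when convenient.

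We also use Lusin's separation theorem: two disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7).

## 4 Main Results and Outline of the Paper

### 4.1 Summary of Main Results

The first theorem does not need normality. It is a counterpart of the credibility theorems of Glazer and Rubinstein and of Sher.

**Theorem 1 (Credibility).** *Let Assumption 1 hold, and let $\rho$ be an optimal scheme with outcome $\pi$. Suppose a Borel map $e$ satisfies $e(t)\in L(t)$ and $\rho(e(t))=\pi(t)\in\mathbb R$ almost everywhere. Then there is an equilibrium $(\sigma,\rho)$ in which almost every type with $\theta(\pi-v)\le0$ sends $e(t)$.*

Normality gives a converse.

**Theorem 2 (Complementary Slackness).** *Let Assumption 2 hold. The outcome of every candid equilibrium minimizes $R$ over all IC functions. If $T^-=\emptyset$, every truth-leaning equilibrium is candid.*

Our main result supplies the optimal scheme and the equilibrium.

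**Theorem 3 (Existence and Equivalence).** *Let Assumptions 1 and 2 hold.*

1. *The risk has a minimizer $\pi^*$ among IC functions. It is unique up to null sets, and it is the outcome of a scheme.*
2. *A candid equilibrium exists, and every candid equilibrium has outcome $\pi^*$.*
3. *If $T^-=\emptyset$, a truth-leaning equilibrium exists, and every truth-leaning equilibrium has outcome $\pi^*$.*

Part 3 is the theorem of Hart, Kremer and Perry without finiteness. It requires no compactness, no convexity of the loss, and no continuity of $L$ or $\ell$ in the type.

Now consider $I$ agents with independent types. The principal chooses $a$ in a compact metric space $A$. For continuous functions $u_0,\dots,u_I$ on $A$ and values $v_i\in L^2(p_i)$, agent $i$ receives $\theta_i(t_i)u_i(a)$ and the principal receives

$$
u_0(a)+\sum_i u_i(a)v_i(t_i).
$$

A *mechanism* is a kernel from type profiles to $A$ for which each $U_i(t_i)=\mathbb E[u_i(a)\mid t_i]$ is IC. This includes every Bayesian equilibrium of every randomized rule acting on simultaneous messages and cheap talk. Indeed, agent $i$ then maximizes or minimizes the expected value of $u_i$ over his available submissions.

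**Theorem 4 (Several Agents).** *Suppose each agent satisfies Assumptions 1 and 2. The game without commitment has an equilibrium that gives the principal her maximal payoff over all mechanisms. In this equilibrium the principal does not randomize, and almost every type's message is optimal whatever the other agents send. The strategy of agent $i$ does not depend on $A$, on $u_0,\dots,u_I$, or on the other agents.*

The last statement parallels the loss-independent optimal attack of Frank and Niles-Weed. Neither half of Assumption 1 can be omitted.

**Proposition 5.** *There are two games satisfying Assumption 2, with quadratic loss and values in $\{0,1\}$, that have no equilibrium. In the first, $T^-=\emptyset$. In the second, every $L(t)$ is closed.*

Even in such games, an arbitrarily small tolerance on the principal's side restores the conclusion.

**Theorem 6 (Arbitrary Evidence).** *Suppose $v$ is bounded, and impose neither Assumption 1 nor Assumption 2. For every $\eta>0$ there is a pair $(\sigma,\rho)$ satisfying (E1) such that $R(\pi_\rho)\le R^*+\eta$ and*

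$$
\int\ell(t,\rho'(m))\,dP\ \ge\ R(\pi_\rho)-\eta\qquad\text{for every scheme }\rho'.
$$

Finally, under a mild condition the exact equilibria are perfect Bayesian.

**Proposition 7.** *Let Assumption 2 hold. Suppose that the minimum $\underline v(m)$ and maximum $\overline v(m)$ of $v$ over $\{t:m\in L(t)\}$ exist for every $m$ and are Borel in $m$. In any candid equilibrium, the scheme can be changed on a $\nu$-null set so that every reward is the peak of a belief over types able to send that message. The new pair is a candid equilibrium, and it is truth-leaning if the original was.*

The condition holds if $T$ is compact, $L$ has a closed graph, $v$ is continuous, and every message is available to some type.

### 4.2 Outline of Main Argument

We perturb an optimal scheme in the direction of a test function. The resulting inequality is the hypothesis of a duality lemma, which sends overpaid and underpaid types to the same distribution of messages. Complementary slackness shows that those messages are best replies. Under normality, we construct an optimal scheme by solving one weighted classification problem for each reward level.

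### 4.3 Paper Outline

Section 5 proves Theorem 1. Section 6 constructs the optimal scheme, and Section 7 proves Theorems 2–4. The appendices contain a topological lemma and the proofs of Proposition 5, Theorem 6 and Proposition 7.

## 5 A Duality Result for Message Distributions

### 5.1 Duality

Let $\alpha$ be a finite measure on $T$, and let $K$ be a correspondence into $M$ with Borel graph and nonempty values. Consider the measures on the graph of $K$ with first marginal $\alpha$, and write $\mathcal B(\alpha,K)$ for the set of their second marginals. This set plays the role of the $\infty$-Wasserstein ball in adversarial classification.

**Lemma 8.** *The set $\mathcal B(\alpha,K)$ is nonempty and convex, and for $f\in C_b(M)$,*

$$
\sup_{\mu\in\mathcal B(\alpha,K)}\int f\,d\mu=\int\sup_{K(t)}f\,d\alpha.
$$

*It is weakly closed if $K$ has closed values, and weakly compact if $K$ has compact values.*

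The proof is in Appendix A.

**Lemma 9.** *Let $K_0$ have closed values and $K_1$ compact values. Suppose finite measures $\alpha,\beta$ satisfy*

$$
\int\inf_{K_1(t)}f\,d\beta\le\int\sup_{K_0(t)}f\,d\alpha\qquad\text{for all }f\in C_b(M).\tag{2}
$$

*Then $\mathcal B(\alpha,K_0)\cap\mathcal B(\beta,K_1)\ne\emptyset$.*

*Proof.* Give the finite signed measures on $M$ the topology induced by $C_b(M)$. The first set is closed and convex, and the second is compact and convex. If they were disjoint, the Hahn–Banach theorem would give $f\in C_b(M)$ with

$$
\sup_{\mu\in\mathcal B(\alpha,K_0)}\int f\,d\mu<\inf_{\mu\in\mathcal B(\beta,K_1)}\int f\,d\mu.
$$

By Lemma 8, this contradicts (2). ∎

### 5.2 Proof of Theorem 1

Discard a null set of types, so that $\pi$ is Borel and the conditions on $e$ hold everywhere. Define

$$
(K_0(t),K_1(t))=\begin{cases}(L(t),\{e(t)\})&t\in T^+,\\ (\{e(t)\},L(t))&t\in T^-.\end{cases}
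$$

By Assumption 1, $K_0$ has closed values and $K_1$ has compact values. Moreover,

$$
\rho\le\pi(t)\ \text{ on }K_0(t),\qquad \rho\ge\pi(t)\ \text{ on }K_1(t).\tag{3}
$$

Put $h(t)=g(t,\pi(t))$. It is negative for overpaid types ($\pi>v$) and positive for underpaid types ($\pi<v$).

**Step 1: the first-order condition.** Let $w\ge0$ be Lipschitz and compactly supported on $\mathbb R$, with $w(\pm\infty)=0$. The measures

$$
\alpha_w=w(\pi)h^-p,\qquad \beta_w=w(\pi)h^+p
$$

are finite because $p$ is admissible. We claim that they satisfy (2).

It suffices to consider $|f|\le1$. Let $\pi_\delta$ be the outcome of the scheme $\rho+\delta w(\rho)f$. For small $\delta>0$, the map $(x,c)\mapsto x+\delta w(x)c$ is nondecreasing in both variables on $\overline{\mathbb R}\times[-1,1]$. Hence $D_\delta=(\pi_\delta-\pi)/\delta$ satisfies

$$
w(\pi)\inf_{K_1}f\ \le\ D_\delta\ \le\ w(\pi)\sup_{K_0}f.\tag{4}
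$$

For $t\in T^+$, the lower bound comes from sending $e(t)$ and the upper bound from monotonicity. For $t\in T^-$ the roles are reversed.

By (4), $D_\delta$ is uniformly bounded and vanishes unless $\pi\in\operatorname{supp}w$. Optimality of $\rho$, the mean value theorem and dominated convergence give

$$
0\le\frac{R(\pi_\delta)-R(\pi)}{\delta}=-\int hD_\delta\,dp+o(1)\le\int\sup_{K_0}f\,d\alpha_w-\int\inf_{K_1}f\,d\beta_w+o(1).
$$

Letting $\delta\downarrow0$ proves the claim. Taking $f=\pm1$ also gives

$$
\int w(\pi)h\,dp=0.\tag{5}
$$

**Step 2: complementary slackness.** For $n\in\mathbb Z$, let $w_n(x)=(1-|x-n|)^+$, so that $\sum_nw_n=1$. Write $\alpha_n,\beta_n$ for the corresponding measures. Applying (5) to $w_n$ and to $(x-n+1)w_n(x)$ shows that $\int\pi\,d\alpha_n=\int\pi\,d\beta_n$.

Lemma 9 gives measures $\gamma_0^n,\gamma_1^n$ on the graphs of $K_0,K_1$, with first marginals $\alpha_n,\beta_n$ and a common second marginal $\mu_n$. By (3), $\mu_n$ is concentrated on $\{|\rho-n|\le1\}$, and

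$$
\int\pi\,d\beta_n\le\int\rho\,d\mu_n\le\int\pi\,d\alpha_n.
$$

The two ends agree. Therefore $\rho(m)=\pi(t)$ almost everywhere for both $\gamma_0^n$ and $\gamma_1^n$.

**Step 3: the strategy.** Let $\sigma_j^n(\cdot\mid t)$ disintegrate $\gamma_j^n$ over its first marginal. Define

$$
\sigma(\cdot\mid t)=\begin{cases}\sum_nw_n(\pi(t))\,\sigma_0^n(\cdot\mid t)&h(t)<0,\\ \sum_nw_n(\pi(t))\,\sigma_1^n(\cdot\mid t)&h(t)>0,\\ \delta_{e(t)}&h(t)=0.\end{cases}
$$

Then $h^-P=\sum_n\gamma_0^n$ and $h^+P=\sum_n\gamma_1^n$. Thus $\sigma$ is a strategy, and Step 2 gives (E1). By the choice of $K_0$ and $K_1$, almost every type with $\theta(\pi-v)\le0$ sends $e(t)$.

Let $B\subset M$ be a Borel set on which $\rho$ is bounded. Only finitely many $\mu_n$ charge $B$, so

$$
\int\mathbf 1_B(m)\,g(t,\rho(m))\,dP=\sum_n\big(\gamma_1^n(T\times B)-\gamma_0^n(T\times B)\big)=0.
$$

Since $\rho$ is finite $\nu$-almost everywhere, $\int g(t,\rho(m))\,dq_m=0$ for $\nu$-almost every $m$. Single-peakedness gives (E2). ∎

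## 6 Existence of Minimizers of $R$

Let $\mathcal U$ be the family of Borel sets whose indicators are IC. It is closed under countable unions and intersections. A Borel function $F$ is IC exactly when all the sets $\{F>x\}$ belong to $\mathcal U$.

Put $G_x(B)=\int_Bg(t,x)\,dp$. The identity

$$
\ell(t,y)=\int_{\mathbb R}g(t,x)\big(\mathbf 1_{x<v(t)}-\mathbf 1_{x<y}\big)\,dx
$$

has a nonnegative integrand. Tonelli's theorem therefore gives

$$
R(F)=\int_{\mathbb R}\big[G_x(\{v>x\})-G_x(\{F>x\})\big]\,dx.\tag{6}
$$

**Lemma 10.** *The risk has a minimizer $\pi^*$ among IC functions. It is finite almost everywhere and unique up to null sets.*

*Proof.* We first maximize $G_x$ over $\mathcal U$ for fixed $x$. Let $d(U)=\sup_{\mathcal U}G_x-G_x(U)$. Then

$$
d(U\cup V)=d(U)+d(V)-d(U\cap V)\le d(U)+d(V).
$$

If $d(U_k)\le2^{-k}$, it follows that $d(\bigcup_{k\ge n}U_k)\le2^{1-n}$. Hence $\limsup_kU_k$ is a maximizer.

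Next let $U$ maximize $G_x$ and $U'$ maximize $G_{x'}$, where $x<x'$. Comparison with $U\cup U'$ and $U\cap U'$ gives

$$
G_x(U'\setminus U)\le0\le G_{x'}(U'\setminus U).
$$

If $U'\setminus U$ had positive measure, conditioning $p$ on it would contradict (1). Thus

$$
p(U'\setminus U)=0.\tag{7}
$$

Choose a maximizer $U_r$ for each rational $r$, and define $\pi^*(t)=\sup\{r:t\in U_r\}$. The set $V_x=\{\pi^*>x\}=\bigcup_{r>x}U_r$ lies in $\mathcal U$. By (7), $\mathbf 1_{U_r}\to\mathbf 1_{V_x}$ almost everywhere as $r\downarrow x$. Passing to the limit in $G_r(U_r)\ge G_r(U)$ shows that $V_x$ maximizes $G_x$. By (6), $\pi^*$ minimizes $R$.

For finiteness, note that $G_y(V_y)\ge G_y(\emptyset)=0$. By (1), $G_x(V_y)\ge0$ for $x<y$. Letting $y\to\infty$ gives $G_x(\{\pi^*=\infty\})\ge0$ for every $x$. If this set had positive measure, the conditional prior on it would have no peak. The same argument, starting from $G_y(T\setminus V_y)\le0$, shows that $\{\pi^*=-\infty\}$ is null.

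Finally, let $F$ be another minimizer. The minimum is finite, so (6) shows that $\{F>x\}$ maximizes $G_x$ for almost every $x$. Apply (7) in both directions to the level sets of $F$ and $\pi^*$, along a countable dense set of such $x$. This gives $F=\pi^*$ almost everywhere. ∎

The minimizer must now be extended to every message.

**Lemma 11.** *Under Assumption 2, there are a scheme $\rho$ and a Borel set $T_0$ of full measure with $\rho=\pi_\rho=\pi^*$ on $T_0$.*

*Proof.* Choose $T_0$ so that $\pi^*$ is finite and respects $\succeq$ there. For rational $r$, consider the analytic sets

$$
\bigcup\{L(b):b\in T_0\cap T^-,\ \pi^*(b)>r\},\qquad \bigcup\{L(a):a\in T_0\cap T^+,\ \pi^*(a)<r\}.
$$

They are disjoint, since a common message would give $a\succeq b$. Let $C_r$ be a Borel set containing the first and missing the second. Define $\rho=\pi^*$ on $T_0$, and $\rho(m)=\sup\{r:m\in C_r\}$ elsewhere.

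Let $a\in T_0\cap T^+$ and $m\in L(a)$. If $m\notin T_0$, then $m\notin C_r$ for every $r>\pi^*(a)$, so $\rho(m)\le\pi^*(a)$. If $m\in T_0$, normality gives $a\succeq m$ for either sign of $m$, and again $\rho(m)\le\pi^*(a)$. Similarly, $\rho\ge\pi^*(b)$ on $L(b)$ for $b\in T_0\cap T^-$. The truthful message attains both bounds. ∎

## 7 Reducing Commitment to Equilibrium

*Proof of Theorem 2.* Let $(\sigma,\rho)$ be candid, with outcome $\pi$. Fix $U\in\mathcal U$, and a Borel set $T_0$ of full measure on which $\mathbf 1_U$ respects $\succeq$.

For $\nu$-almost every $m$, the posterior $q_m$ has peak $r=\rho(m)$. It is concentrated on types $t\in T_0$ such that $m\in L(t)$ and $\pi(t)=r$, and such that $t=m$ whenever $\theta(t)(r-v(t))<0$.

Take two such types with $v(a)<r<v(b)$. We claim that $a\succeq b$.

- If both lie in $T^+$, then $b=m\in L(a)$, so $L(b)\subset L(a)$.
- If both lie in $T^-$, then $a=m\in L(b)$, so $L(a)\subset L(b)$.
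- If $a\in T^+$ and $b\in T^-$, then $m\in L(a)\cap L(b)$.
- The remaining case would force $a=m=b$, which is impossible.

Among these types, therefore, $U$ contains either no underpaid type or every overpaid type. Since $\int g(t,r)\,dq_m=0$, in both cases

$$
\int_Ug(t,r)\,dq_m\le0\le\int_{T\setminus U}g(t,r)\,dq_m.\tag{8}
$$

By (1), the left inequality persists when $r$ is replaced by any $x\ge r$. The right one persists for any $x<r$. Consequently

$$
\int g(t,x)\big(\mathbf 1_{\pi(t)>x}-\mathbf 1_U(t)\big)\,dq_m\ge0\qquad\text{for all }x.
$$

Integrating over $m$ gives $G_x(\{\pi>x\})\ge G_x(U)$. By (6), $\pi$ minimizes $R$.

Now suppose that $T^-=\emptyset$ and $(\sigma,\rho)$ is truth-leaning. Let $H=\{t\in T:\rho(t)=\pi(t)\}$. If $s\in T$ is a best reply of some type $t$, then

$$
\rho(s)=\pi(t)\ge\pi(s)\ge\rho(s),
$$

so $s\in H$. Thus $\nu(T\setminus H)=0$, and (P0) gives $v=\rho<\pi$ almost everywhere outside $H$. Almost every type with $\pi<v$ therefore lies in $H$, and is truthful by (A0). ∎

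*Proof of Theorem 3.* Lemmas 10 and 11 give part 1, together with an optimal scheme $\rho$ against which the truth is almost always a best reply. Theorem 1 with $e(t)=t$ gives a candid equilibrium $(\sigma,\rho)$. Theorem 2 and uniqueness identify the outcome of every candid or truth-leaning equilibrium.

It remains to construct a truth-leaning equilibrium when $T^-=\emptyset$. Let $H=\{t\in T_0:v(t)\ge\pi^*(t)\}$, with $T_0$ as in Lemma 11. By Theorem 1, almost every type in $H$ is truthful, so $p|_H\le\nu$.

For $\nu$-almost every $m$, the posterior has peak $\rho(m)$ and hence charges $\{v\ge\rho(m)\}$. Under this posterior, almost all such types lie in $H$ and equal $m$. Therefore $\nu(H)=1$.

Lower $\rho$ to $v$ on $T_0\setminus H$. This changes no reward that is paid and makes no deviation more attractive, so (E1) and (E2) persist. Up to a null set, the truth is now a best reply only on $H$, which gives (A0). A $\nu$-null set meets $H$ in a $p$-null set, which gives (P0). ∎

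*Proof of Theorem 4.* For each agent, take a candid equilibrium $(\sigma_i,\rho_i)$ for the quadratic loss with values $v_i$, and let $\pi_i$ be its outcome. Then $\pi_i(t_i)=\rho_i(m_i)=\mathbb E[v_i\mid m_i]$ almost surely.

Integrating (8) gives $\int_U(v_i-\pi_i)\,dp_i\le0$ for every set $U$ with IC indicator, with equality for $U=T_i$. Integration over level sets yields

$$
\int F\,(v_i-\pi_i)\,dp_i\le0\qquad\text{for every bounded IC function }F.\tag{9}
$$

Put $W(x)=\max_a\,[u_0(a)+\sum_ix_iu_i(a)]$. By (9), the payoff of any mechanism is

$$
\mathbb E\Big[u_0(a)+\sum_iu_i(a)\pi_i(t_i)\Big]+\sum_i\int U_i\,(v_i-\pi_i)\,dp_i\ \le\ \mathbb E\,W(\pi_1,\dots,\pi_I).\tag{10}
$$

For $x\in\overline{\mathbb R}^I$, choose $a^*(x)$ in two stages. First maximize $\sum_{|x_i|=\infty}\operatorname{sign}(x_i)u_i$. Among the maximizers, maximize $u_0+\sum_{|x_i|<\infty}x_iu_i$. Compactness and continuity allow a Borel choice. Adding the optimality inequalities for two values of $x_i$, at the first stage where the objectives differ, shows that $u_i(a^*(x))$ is nondecreasing in $x_i$.

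Let agent $i$ play $\sigma_i$, and let the principal play $a^*(\rho_1(m_1),\dots,\rho_I(m_I))$. By monotonicity and (E1), almost every type's message is optimal against any messages of the others. Independence gives $\mathbb E[v_i\mid m_1,\dots,m_I]=\rho_i(m_i)$. Hence the principal is also responding optimally, and her payoff is the right side of (10). ∎

## 8 Conclusion

For closed, normal evidence, optimal mechanisms exist on every standard Borel type space and can be sustained without commitment. For arbitrary Borel evidence with bounded values, the commitment payoff can be sustained up to any positive error, and the error cannot always be removed. One case remains open. When evidence is closed but not normal and no scheme is optimal, we do not know whether exact equilibria approach the commitment payoff.

## Appendix A. Proof of Lemma 8

Convexity and the inequality $\le$ are immediate. The selections of Section 3.4 give nonemptiness and the reverse inequality.

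Fix a complete metric $d$ on $M$ and a dense sequence $(m_j)$. The nonnegative measures form a closed, metrizable set in the weak topology, so closedness can be tested on sequences.

Suppose $K$ has closed values, and let $\mu_n\to\mu$ with $\mu_n\in\mathcal B(\alpha,K)$. The associated joint measures have tight marginals. A subsequence therefore converges to some $\gamma$ with marginals $\alpha$ and $\mu$.

Given $\delta>0$, Lusin's continuity theorem provides a compact $C\subset T$ with $\alpha(T\setminus C)<\delta$ on which all the functions $t\mapsto d(m_j,K(t))$ are continuous. Distance is 1-Lipschitz in its first argument, so $d(m,K(t))$ is jointly continuous on $C\times M$. The graph of $K$ over $C$ is thus closed. By the Portmanteau theorem, its $\gamma$-measure is at least $\alpha(C)$. Letting $\delta\downarrow0$ shows that $\gamma$ is concentrated on the graph of $K$.

Now suppose $K$ has compact values. For each $k\ge1$, choose $N_k$ so that $Q_k=\bigcup_{j\le N_k}\overline B(m_j,1/k)$ satisfies

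$$
\alpha\{t:K(t)\not\subset Q_k\}<\delta2^{-k}.
$$

The set $Q=\bigcap_kQ_k$ is compact, and every $\mu\in\mathcal B(\alpha,K)$ has $\mu(M\setminus Q)\le\delta$. Prokhorov's theorem completes the proof. ∎

## Appendix B. Games without Equilibria: Proof of Proposition 5

In both games $T=(0,1)\times\{0,1\}$, the prior is uniform, and $v(x,i)=i$.

In the first game, $M=T=T^+$ and

$$
L(y,1)=\{(y,1)\},\qquad L(x,0)=\{(x,0)\}\cup\{(y,1):y<x\}.
$$

In the second game, $M$ is the topological disjoint union of $T$ and $E=\{(x,y):0<y<x<1\}$. Type $(x,0)$ lies in $T^+$, and can send the truth or any point of $E$ with first coordinate $x$. Type $(y,1)$ lies in $T^-$, and can send the truth or any point of $E$ with second coordinate $y$. These message sets are closed in the Polish space $M$.

Both games are normal, and in both $(x,0)\succeq(y,1)$ whenever $y<x$. Suppose there is an equilibrium. Its outcome $\pi=\mathbb E[v\mid m]$ lies in $[0,1]$ almost surely. Integrating $\pi(y+\delta,0)\ge\pi(y,1)$ and letting $\delta\downarrow0$ gives

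$$
\operatorname{Var}(\pi)=\operatorname{Cov}(\pi,v)=\frac14\int_0^1\big(\pi(x,1)-\pi(x,0)\big)\,dx\le0.
$$

Thus $\pi=1/2$ almost surely, so types of value $0$ and types of value $1$ have the same message distribution.

In either game, this produces two uniform random variables $x,y$ with $y<x$ almost surely. That is impossible, because their means agree. ∎

## Appendix C. Approximate Equilibria: Proof of Theorem 6

We use the duality theorem of Kellerer (1984, Sections 2–3) in the following form. Let $\alpha,\beta$ be finite Borel measures on Polish spaces, and let $E$ be an analytic subset of the product. Then

$$
\sup\{\gamma(E):\gamma\text{ has marginals at most }\alpha,\beta\}=\inf\{\alpha(X)+\beta(Y)\}.
$$

The infimum runs over Borel *covers*, meaning that every $(a,b)\in E$ has $a\in X$ or $b\in Y$. The case of unequal masses reduces to the usual one by adding an isolated atom.

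**A nearly optimal scheme.** Fix an integer $N\ge\sup|v|$, and let $1/\delta$ be a large integer. Let $\mathcal S_\delta$ consist of the schemes with finitely many values, all in $\delta\mathbb Z$.

Truncating a scheme to $[-N,N]$ does not increase its risk. Rounding it to $\delta\mathbb Z$ then changes the risk by $O(\delta)$. Choose $\rho\in\mathcal S_\delta$ with values in $[-N,N]$ and risk within $\delta^3$ of the infimum over $\mathcal S_\delta$. Its outcome $\pi$ satisfies $R(\pi)\le R^*+O(\delta)$, and every type has a best reply. Discard a null set so that $\pi$ is Borel.

**Matching at one level.** Let $\omega_\delta(t)$ be the modulus of continuity of $g(t,\cdot)$ on $[-N-1,N+1]$ at scale $\delta$. For each grid point $x\in[-N,N]$, put

$$
T_x=\{\pi=x\},\qquad \varepsilon_x=\delta^2+\int_{T_x}\omega_\delta\,dp.
$$

Dominated convergence gives $\sum_x\varepsilon_x\to0$ as $\delta\to0$. On $T_x$, define $K(t)=L(t)\cap\{\rho=x\}$, $\alpha=g^-(\cdot,x)p$ and $\beta=g^+(\cdot,x)p$.

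Let $f=\pm\mathbf 1_B$ for a Borel set $B\subset\{\rho=x\}$. The scheme $\rho+\delta f$ lies in $\mathcal S_\delta$. It changes outcomes only on $T_x$, where the change lies between $\delta\inf_Kf$ and $\delta\sup_Kf$. Near optimality therefore gives

$$
\int\inf_Kf\,d\beta\le\int\sup_Kf\,d\alpha+\varepsilon_x.\tag{11}
$$

In particular, the masses of $\alpha$ and $\beta$ differ by at most $\varepsilon_x$.

Let $E=\{(a,b)\in T_x^2:K(a)\cap K(b)\ne\emptyset\}$, and let $(X,Y)$ be a cover. The analytic sets $\bigcup_{b\in T_x\setminus Y}K(b)$ and $\bigcup_{a\in T_x\setminus X}K(a)$ are disjoint. Choose a Borel $B\subset\{\rho=x\}$ containing the first and missing the second. Then (11) gives

$$
\beta(T_x\setminus Y)\le\alpha(X)+\varepsilon_x.
$$

By Kellerer's theorem, there is a measure on $E$ with marginals at most $\alpha,\beta$ and mass at least $\beta(T_x)-2\varepsilon_x$. The unmatched parts of $\alpha$ and $\beta$ have total mass at most $5\varepsilon_x$.

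**The strategy.** Send both members of each matched pair to a measurably selected message in $K(a)\cap K(b)$. Let $\lambda(t)\in[0,1]$ be the density of the matched marginal with respect to $\alpha$ or $\beta$, and put $\lambda=0$ where $g(t,\pi(t))=0$. Type $t$ follows the matching with probability $\lambda(t)$ and otherwise sends any measurably chosen best reply. This strategy satisfies (E1), and

$$
\int(1-\lambda)|g(t,\pi)|\,dp\le5\sum_x\varepsilon_x.
$$

Within the matched population, marginal losses cancel at almost every message. Single-peakedness shows that $\rho$ minimizes the loss on that population. Since $\ell\ge0$, the principal can gain at most $\int(1-\lambda)\ell(t,\pi)\,dp$ by changing her scheme.

To bound this gain, put

$$
r_C(t)=\max_{|y|\le N}\big(\ell(t,y)-C|g(t,y)|\big)^+.
$$

Because $g$ vanishes only where $\ell$ does, Dini's theorem gives $r_C(t)\downarrow0$ as $C\to\infty$. Also $r_0$ is integrable. The gain is at most $5C\sum_x\varepsilon_x+\int r_C\,dp$. Choosing first $C$ large and then $\delta$ small proves the theorem. ∎

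## Appendix D. Beliefs at Every Message: Proof of Proposition 7

Let $\tilde\rho(m)$ be the point of $[\underline v(m),\overline v(m)]$ nearest to $\rho(m)$. The peak of a belief lies between the extreme values of its types, so $\tilde\rho=\rho$ holds $\nu$-almost everywhere.

We claim that almost every $t\in T^+$ satisfies $\underline v(m)\le\pi_\rho(t)$ for all $m\in L(t)$. This is immediate if $v(t)\le\pi_\rho(t)$. The remaining types are almost all truthful, so their distribution is dominated by $\nu$. For almost all of them, $\underline v(t)\le\rho(t)=\pi_\rho(t)$. By normality, every type that can send $t$ can also send $m$. Hence $\underline v(m)\le\underline v(t)$, which proves the claim.

It follows that $\tilde\rho\le\max(\rho,\underline v)\le\pi_\rho(t)$ on $L(t)$. The argument for $T^-$ is symmetric. Thus $(\sigma,\tilde\rho)$ is a candid equilibrium with the same outcome.

If the original equilibrium is truth-leaning, then (P0) gives $\rho=v$ almost everywhere on $T\cap\{\tilde\rho\ne\rho\}$. Since $v(t)\in[\underline v(t),\overline v(t)]$, this set is $p$-null. So (A0) and (P0) persist.

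Finally, let $t_0,t_1$ attain $\underline v(m),\overline v(m)$. Then $g(t_0,\tilde\rho(m))\le0\le g(t_1,\tilde\rho(m))$, so some mixture of $t_0$ and $t_1$ has peak $\tilde\rho(m)$. ∎

## References

Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics* 46, 1983.

E. Ben-Porath, E. Dekel and B. L. Lipman. Mechanisms with evidence: commitment and robustness. *Econometrica* 87, 529–566, 2019.

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

R. A. Dye. Disclosure of nonproprietary information. *Journal of Accounting Research* 23, 1985.

N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. *Journal of Machine Learning Research*, 2023.

Y. Gao. Inference from selectively disclosed data. arXiv:2204.07191, 2022.

G. Gieczewski and M. Titova. Coalition-proof disclosure. arXiv:2610.15087, 2026.

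J. Glazer and A. Rubinstein. A study in the pragmatics of persuasion: a game theoretical approach. *Theoretical Economics* 1, 2006.

N. Hancart. The (no) value of commitment. arXiv:2510.07994, 2025.

S. Hart, I. Kremer and M. Perry. Evidence games: truth and commitment. *American Economic Review* 107, 690–713, 2017.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1, 1973.

S. Jiang. Disclosure games with large evidence spaces. arXiv:1910.13633, 2019.

A. I. Jordan, A. Mühlemann and J. F. Ziegel. Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Annals of the Institute of Statistical Mathematics* 74, 2022.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

H. G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 67, 1984.

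J. D. Li and M. Telgarsky. On achieving optimal adversarial test error. *ICLR*, 2023.

D. Rappoport. Evidence and skepticism in verifiable disclosure games. Working paper, 2017.

I. Sher. Credibility and determinism in a game of persuasion. *Games and Economic Behavior* 71, 2011.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
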